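# The best hyperplane for MAX CUT at linear levels of the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Goemans and Williamson for MAX CUT solves a semidefinite relaxation, obtains a unit vector for each vertex, and splits these vectors by a random hyperplane. Its approximation ratio is $\alpha\simeq0.87856$. Feige and Schechtman proved that for some graphs, and suitably chosen optimal solutions, even the *best* hyperplane does no better. Their proof tolerates additional valid constraints on few vertices, and they noted that it may fail for constraints whose size grows with the number $n$ of vertices. We show that their theorem extends to constraints of linear size, and determine at what order of the Lasserre hierarchy it stops.

1. For every $0<\epsilon\le1/2$ there are arbitrarily large connected unweighted graphs with the following property. At each of the first $\epsilon^{O(1)}n$ levels of the Lasserre hierarchy, *every* hyperplane applied to *every* exactly optimal solution gives a cut of size at most $\alpha+\epsilon$ times the maximum. The same holds if the basic relaxation is strengthened by any valid constraints on at most $\epsilon^{O(1)}n$ vertices each.
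2. This is best possible up to the exponent of $\epsilon$. For $3\le t\le n$, the worst case ratio of the best hyperplane at level $t$ lies between $\alpha+(t/n)^2/40$ and $\alpha+(t/n)^c$, for an absolute constant $c>0$.
3. The first result extends, with $(\epsilon2^{-q})^{O(1)}n$ levels, to roundings that choose $q$ affine hyperplanes and label the resulting cells arbitrarily.

## 1 The Algorithm and the Hierarchy

Let $G=(V,E)$ be a graph on $n$ vertices. For $x\in[-1,1]^V$ put
$$\mathrm{cut}(x)=\sum_{uu'\in E}\frac{1-x_ux_{u'}}2 .$$
MAX CUT asks for the maximum of $\mathrm{cut}(x)$ over $x\in\{\pm1\}^V$. We denote this maximum by opt.

An *embedding* assigns a unit vector $v_u$ to each vertex $u$. Its *value* is $\sum_{uu'\in E}(1-v_u\cdot v_{u'})/2$. A vector $y$ defines the *hyperplane cut* $x_u=\mathrm{sign}(y\cdot v_u)$. Goemans and Williamson [13] compute an embedding of maximum value and choose $y$ at random. An edge whose vectors make an angle $\psi$ is then cut with probability $\psi/\pi$. Hence the expected cut is at least $\alpha$ times the value, where
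$$\alpha=\min_{0<\psi\le\pi}\frac{2\psi}{\pi(1-\cos\psi)} .$$
The minimum is attained at $\theta\simeq2.33$. We write $\rho_0=-\cos\theta\simeq0.689$.

The relaxation can be tightened by adding *valid constraints*. A valid constraint on a set $S\subseteq V$ is a linear inequality in the inner products $v_u\cdot v_{u'}$, with $u,u'\in S$, that holds for all $\pm1$ assignments. The triangle constraints are the basic examples with $|S|=3$. The Lasserre (or sum of squares) hierarchy [19] goes further.

**The relaxation of level $t$:**

Maximize $\tilde E[\mathrm{cut}(x)]$ over linear functionals $\tilde E$ on polynomials of degree at most $2t$, subject to:

- $\tilde E[1]=1$;
- $\tilde E[P^2]\ge0$ whenever $\deg P\le t$;
- $\tilde E[(x_u^2-1)Q]=0$ whenever $u\in V$ and $\deg Q\le2t-2$.

We denote the optimum by $\mathrm{sdp}_t$. By the last condition, $\tilde E[P]$ depends only on the values of $P$ on $\{\pm1\}^V$. The matrix $Y_{uu'}=\tilde E[x_ux_{u'}]$ is the Gram matrix of an embedding of value $\tilde E[\mathrm{cut}(x)]$, and this is the embedding that one rounds. Level 1 is the relaxation of Goemans and Williamson.

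A solution of level $t$ satisfies all valid constraints on at most $t$ vertices. To see this, let $|S|\le t$, and for $\sigma\in\{\pm1\}^S$ put
$$P_\sigma(x)=\prod_{u\in S}\frac{1+\sigma_ux_u}2. \tag{1}$$
The numbers $\tilde E[P_\sigma^2]$ form a probability distribution on $\{\pm1\}^S$, and its second moments agree with $Y$.

## 2 Research questions

For a given embedding, let exp be the expected size of a random hyperplane cut, and let best be the size of the largest hyperplane cut. For an optimal solution of level $t$,
$$\alpha\cdot\mathrm{sdp}_t\le\mathrm{exp}\le\mathrm{best}\le\mathrm{opt}\le\mathrm{sdp}_t\le\mathrm{sdp}_1 .$$

An upper bound on best limits many algorithms at once. It applies to repeated sampling and to derandomization. It also applies to algorithms that first condition or reweight the Lasserre solution, in the manner of [4, 5], and then use a hyperplane. Such algorithms output hyperplane cuts of the original embedding (Lemma 5).

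**Research question:** How strong must the relaxation be for the best hyperplane to guarantee a ratio above $\alpha$?

Karloff [15] showed that exp/opt can be arbitrarily close to $\alpha$, whatever valid constraints are added. Further examples appear in [2, 3]. In Karloff's embeddings some hyperplane is optimal. Feige and Schechtman [12, Theorems 2 and 19] obtained $\mathrm{best}\le(\alpha+\epsilon)\mathrm{opt}$ by placing many randomly rotated copies of such an embedding in one space. O'Donnell and Wu [21] proved related bounds for every value of the relaxation and for the $\mathrm{RPR}^2$ roundings of [11].

The theorem of Feige and Schechtman leaves two issues open.

- *The strength of the relaxation.* It is proved for the triangle constraints. The authors remark that other constraints can be accommodated, but that their argument may break down when the size of the constraints grows with $n$.
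- *The choice of solution.* Their graphs have $\mathrm{sdp}_1=\mathrm{opt}$, so the maximum cut is itself an optimal embedding. The theorem needs the solver to return a bad optimum.

Our main result deals with both.

**Theorem 1** *There is an absolute constant $C$ such that for every $0<\epsilon\le1/2$ and every integer $t\ge1$ there is a connected graph, with at least $t$ and at most $t/\epsilon^C$ vertices, that has the following properties.*

1. *$\mathrm{sdp}_t=\mathrm{sdp}_1$, and $\mathrm{opt}\ge(1-\epsilon)\mathrm{sdp}_1$.*
2. *Every embedding of value $\mathrm{sdp}_1$ has $\mathrm{best}\le(\alpha+\epsilon)\mathrm{opt}$.*
3. *Every embedding of value at least $(1-\epsilon^C)\mathrm{sdp}_1$ has $\mathrm{exp}\le(\alpha+\epsilon)\mathrm{opt}$.*

By property 1, every relaxation that lies between level 1 and level $t$ has optimum $\mathrm{sdp}_1$ on this graph. So property 2 applies to all optimal solutions of all these relaxations. This includes the relaxation with any family of valid constraints on at most $t$ vertices each. For fixed $\epsilon$, the number $t$ is linear in the number of vertices.

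Exact optimality is needed in property 2. Mixing a little of the identity matrix into $Y$ makes the vectors linearly independent, and then every cut is a hyperplane cut. Property 3 is a statement that tolerates such perturbations.

The next theorem shows that no better order of magnitude for $t$ is possible.

**Theorem 2** *Let $G$ have $n\ge2$ vertices, and put $k=\min(t-1,n)$. Every solution of level $t$ satisfies*
$$\mathrm{best}\ge\Big(\alpha+(1-\alpha)\frac{k(k-1)}{n(n-1)}\Big)\tilde E[\mathrm{cut}(x)] .$$

Let $\beta(n,t)$ be the infimum of best/opt over graphs with at most $n$ vertices and their optimal solutions of level $t$.

**Corollary 3** *For $3\le t\le n$,*
$$\alpha+\frac1{40}\Big(\frac tn\Big)^2\le\beta(n,t)\le\alpha+\Big(\frac tn\Big)^{1/C}.$$
*In particular, $\beta(n,t)$ tends to $\alpha$ if and only if $t/n$ tends to $0$.*

For valid constraints there is also a limit of linear order. If all of them are imposed at once, some hyperplane gives a maximum cut (Proposition 6). Thus the statement in [12, Section 2] that the bound on best survives arbitrary valid constraints requires a restriction on their size.

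The lower bound holds for a wider class of roundings. A *$q$-hyperplane rounding* chooses vectors $y_1,\dots,y_q$, thresholds $\tau_1,\dots,\tau_q$ and a table $\phi:\{\pm1\}^q\to[-1,1]$. All of these may depend on the graph and on the embedding. It sets
$$x_u=\phi\big(\mathrm{sign}(y_1\cdot v_u-\tau_1),\dots,\mathrm{sign}(y_q\cdot v_u-\tau_q)\big)$$
and gives the vertices independent random signs with means $x_u$. The expected size of the resulting cut is $\mathrm{cut}(x)$.

**Theorem 4** *There is an absolute constant $C'$ such that for every $0<\epsilon\le1/2$ and all integers $q,t\ge1$ there is a connected graph, with at least $t$ and at most $t(2^q/\epsilon)^{C'}$ vertices, for which the following holds. The graph has property 1 of Theorem 1, and every $q$-hyperplane rounding of every embedding of value $\mathrm{sdp}_1$ satisfies $\mathrm{cut}(x)\le(\alpha+\epsilon)\mathrm{opt}$.*

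Much has been learned about MAX CUT since [12], but the later results concern other quantities.

- The integrality ratio remains $\alpha$ under the triangle constraints [18], and under valid constraints on a slowly growing number of vertices [17, 23]. On those graphs a random hyperplane is nearly optimal.
- Beating $\alpha$ by a constant is NP-hard under the Unique Games Conjecture [16, 20], and a recent preprint [22] announces an unconditional proof. This limits polynomial time algorithms. Here the relaxation has exponential size, and the search for a hyperplane is given unlimited time.

We know of no earlier upper bound on best for a growing number of Lasserre levels.

### 2.1 Organization of this paper

Section 3 proves the positive results. Section 4 constructs the graphs and proves Theorems 1 and 4. Section 5 discusses other roundings and open questions. Two lemmas, the construction of a small basic graph and an expansion estimate, are proved in the appendix.

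### 2.2 Notation and conventions

Graphs are simple and unweighted, and have at least one edge. We set $\mathrm{sign}(0)=1$. Constants hidden in $O(\cdot)$ are absolute, and we do not optimize them. For a set $S$ of variables, $z_S$ is their product. Symmetric difference is denoted by $\triangle$.

## 3 What the Best Hyperplane Achieves

As $y$ varies, the vector $(y\cdot v_u)_{u\in V}$ ranges over the column space of the Gram matrix $Y$. Hyperplane cuts are therefore exactly the sign patterns of vectors in this space.

**Lemma 5** *Let $\tilde E$ be a solution of level $t$ with matrix $Y$, and let $\deg P\le t-1$. Then the vector $(\tilde E[P^2x_u])_u$ and the columns of the matrix $(\tilde E[P^2x_ux_{u'}])_{u,u'}$ lie in the column space of $Y$.*

**Proof:** Let $Yc=0$ and put $L=\sum_uc_ux_u$. For a monomial $Q$ of degree at most $t-1$ we have $\tilde E[(LQ)^2]=\tilde E[L^2]=0$. So $LQ$ is in the kernel of the positive semidefinite form $(A,A')\mapsto\tilde E[AA']$ on polynomials of degree at most $t$. By linearity, so is $LP$. Hence $\tilde E[LP\cdot P]=\tilde E[LP\cdot Px_{u'}]=0$, and the vectors in the lemma are orthogonal to the kernel of $Y$. $\square$

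**Proof of Theorem 2:** Fix a set $S$ of $k$ vertices, and let $P_\sigma$ be as in (1). Put $p_\sigma=\tilde E[P_\sigma^2]$. The matrices $(\tilde E[P_\sigma^2x_ux_{u'}])$ are positive semidefinite, have constant diagonal $p_\sigma$, and sum to $Y$. Therefore
$$Y=\sum_{\sigma:\,p_\sigma>0}p_\sigma Y^\sigma,$$
where each $Y^\sigma$ is the Gram matrix of an embedding. Moreover, $Y^\sigma_{uu'}=\sigma_u\sigma_{u'}$ for $u,u'\in S$.

Choose $\sigma$ with probability $p_\sigma$, and round $Y^\sigma$ by a random hyperplane. By Lemma 5 the outcome is a hyperplane cut of the original embedding. Every edge $uu'$ is cut with probability at least $\alpha(1-Y_{uu'})/2$. An edge inside $S$ is cut with probability exactly $(1-Y_{uu'})/2$. The theorem follows by averaging over $S$. $\square$

**Proof of Corollary 3:** For $t\ge3$ we have $(t-1)(t-2)\ge2t^2/9$, and $2(1-\alpha)/9>1/40$. So Theorem 2 gives the lower bound. (For graphs with fewer than $t$ vertices it gives ratio 1.) For the upper bound put $\epsilon=(t/n)^{1/C}$. If $\epsilon\le1/2$, apply Theorem 1. Otherwise the bound is trivial. $\square$

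**Proposition 6** *Let $2\le k\le n$. If an embedding satisfies all valid constraints on $k$ vertices, then best is at least $\frac{k(k-1)}{n(n-1)}$ times its value. In particular, if all valid constraints are imposed, every optimal embedding has $\mathrm{best}=\mathrm{opt}$.*

**Proof:** Let $|S|=k$. The submatrix $Y_S$ satisfies every linear inequality that holds for all the matrices $\sigma\sigma^T$, $\sigma\in\{\pm1\}^S$. It is therefore a convex combination of them. Each $\sigma$ with positive weight lies in the column space of $Y_S$, so some hyperplane induces $\sigma$ on $S$. Hence best is at least the contribution of the edges inside $S$ to the value. Average over $S$. $\square$

## 4 The Approximation Ratio

We retain the plan of [12, Theorem 19]. Many copies of a basic graph share one space of small dimension. A fixed hyperplane acts on a random copy as a random hyperplane would, and there are too few hyperplanes for any of them to do well on many copies.

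The difficulty is to place the copies so that the result extends to a Lasserre solution of linear level. We treat the coordinates of the common space as $\pm1$ variables, and represent each vertex by a *linear* form in them. The forms of one copy evaluate to a maximum cut whenever the variables satisfy certain parity equations. These equations are random, so the hierarchy accepts all of them simultaneously. Finally, a few extra edges force every optimal embedding to obey the same linear relations.

### 4.1 The basic graph and the parameters

The hypercube examples of [2, 15] would suffice for a fixed $\epsilon$, but their size is exponential in their dimension. To get a polynomial dependence on $\epsilon$ we use the following graphs, which are constructed in Section 6.1.

**Lemma 7** *Let $0<\eta\le1/16$ and let $\Delta\ge1$ be an integer. There are a number $\rho\in[\rho_0-\eta,\rho_0]$, a regular graph $B$ of degree at least $\Delta$ with at most $(\Delta/\eta)^{O(1)}$ vertices, and a distribution $\nu$ on cuts $\sigma:V(B)\to\{\pm1\}$, such that, with $p=(1+\rho)/2$:*

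1. *$\mathrm{sdp}_1(B)=p|E(B)|$, and every cut in the support of $\nu$ has exactly this size.*
2. *$E_\nu[\sigma(a)]=0$ for every vertex $a$, and $E_\nu[\sigma(a)\sigma(a')]=-\rho$ for every edge $aa'$.*

Put $\kappa=\arccos(-\rho)/\pi$. Since $\kappa\le\theta/\pi=\alpha(1+\rho_0)/2$, we have
$$\kappa\le\alpha p+\eta/2,\qquad 3/4\le p\le7/8. \tag{2}$$

Fix $\epsilon$, $q$ and $t$ as in Theorem 4. The parameters are chosen in the following order.

- $\eta=\epsilon/8$.
- $K=2^r$ is the least power of two with $K\ge(c_08^q/\eta)^2$. Here $c_0\ge1$ is an absolute constant, fixed in the proof of Lemma 10.
- $B$, $\rho$ and $\nu$ are given by Lemma 7 with $\Delta=\lceil32K^4/\eta\rceil$. We let $s=|V(B)|$.
- $\Lambda=\lceil40000\cdot4^qs/\eta^5\rceil$.
- $D=2t+K$ and $m=3600\Lambda^2K^5D$.
- The number of variables is $d=Km$, and the number of copies of $B$ is $N=\Lambda d$.

The numbers $K$, $s$, $\Lambda$ and $N/t$ are all at most $(2^q/\epsilon)^{O(1)}$.

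### 4.2 Random blocks

Let $I=\mathbb F_2^r$. Divide the $d$ variables into $K$ groups of size $m$, indexed by $I$.

**Definition 1** *A* block *consists of the following independent random choices:*

- *for each $i\in I$, a uniformly random variable $z(i)$ from group $i$;*
- *for each $i\in I$, a uniformly random sign $b_i$;*
- *for each $w\in I$, a cut $\sigma_w$ of $B$ drawn from $\nu$.*

A block defines linear forms in $z\in\mathbb R^d$:
$$\xi_w(z)=\frac1K\sum_{i\in I}(-1)^{w\cdot i}\,b_i\,z(i),\qquad F_a(z)=\sum_{w\in I}\sigma_w(a)\,\xi_w(z)\quad(a\in V(B)).$$

An assignment $z\in\{\pm1\}^d$ *satisfies* the block if there are $w\in I$ and a sign $e$ such that $b_iz(i)=e(-1)^{w\cdot i}$ for all $i$. In that case $\xi_w(z)=e$, and all other $\xi_{w'}(z)$ vanish. Consequently,
$$\text{if } z \text{ satisfies the block, then } (F_a(z))_{a\in V(B)}=e\sigma_w \text{ is a maximum cut of } B. \tag{3}$$

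We draw $N$ independent blocks, and write $F_{j,a}$ for the forms of block $j$. Signed Hadamard bases were used as sets of labels by Khot and Vishnoi [18]. Here the bases are placed on small random sets of coordinates.

### 4.3 Satisfying all blocks in the hierarchy

This section follows the method of Grigoriev [14] and Schoenebeck [24], which was applied to predicates of this kind in [10, 25]. We give the proof because we need the dependence on $K$ and $\Lambda$.

A *check* is a set $c\subseteq I$ of even size whose elements sum to zero. A nonempty check has at least four elements. The checks form the annihilator of the group of functions $i\mapsto\pm(-1)^{w\cdot i}$. So on $\{\pm1\}^d$, the indicator of the assignments that satisfy a block is
$$\operatorname*{average}_{\text{checks }c}\ \prod_{i\in c}b_iz(i). \tag{4}$$

A *derivation* $\mathbf c=(c_1,\dots,c_N)$ selects one check for each block. Its *length* is the number of nonempty $c_j$. Multiply the corresponding terms of (4) over all blocks, and replace squares of variables by 1. The result is a signed monomial, which we write as $b(\mathbf c)z_{\partial\mathbf c}$. Derivations are added by blockwise symmetric difference, and
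$$\partial(\mathbf c+\mathbf c')=\partial\mathbf c\,\triangle\,\partial\mathbf c',\qquad b(\mathbf c+\mathbf c')=b(\mathbf c)b(\mathbf c').$$

The following lemma is proved in Section 6.2.

**Lemma 8** *With probability at least $3/4$, every derivation $\mathbf c$ of length $k\le2D$ has $|\partial\mathbf c|\ge k$.*

**Lemma 9** *Suppose that the conclusion of Lemma 8 holds. Then there is a linear functional $\tilde E_0$ on polynomials in $z$ of degree at most $2t$ such that:*

1. *$\tilde E_0[1]=1$, and $\tilde E_0[P^2]\ge0$ whenever $\deg P\le t$.*
2. *$\tilde E_0[P]=0$ whenever, for some $j$, $P$ vanishes on all assignments that satisfy block $j$.*

**Proof:** Call a set $S$ of at most $D$ variables *derivable* if $S=\partial\mathbf c$ for a derivation $\mathbf c$ of length at most $D$. This derivation is unique, because the sum of two of them has length at most $2D$ and is mapped by $\partial$ to the empty set. Put $\tilde E_0[z_S]=b(\mathbf c)$ if $S$ is derivable, and $\tilde E_0[z_S]=0$ otherwise. Extend this linearly to all polynomials of degree at most $D$, replacing squares of variables by 1. Then $\tilde E_0[1]=1$.

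Suppose that $S$ and $S'$ are derivable and $|S\triangle S'|\le D$. The sum of their derivations has length at most $2D$, so by Lemma 8 its length is at most $|S\triangle S'|\le D$. Hence
$$S\triangle S'\text{ is derivable, and }\ \tilde E_0[z_{S\triangle S'}]=\tilde E_0[z_S]\,\tilde E_0[z_{S'}]. \tag{5}$$

For sets of size at most $t$, write $S\sim S'$ if $S\triangle S'$ is derivable. By (5) this is an equivalence relation. Choose a representative $R$ in each class. If $\deg P\le t$ and $\sum_SP_Sz_S$ is the multilinear reduction of $P$, then (5) gives
$$\tilde E_0[P^2]=\sum_R\Big(\sum_{S\sim R}P_S\,\tilde E_0[z_{S\triangle R}]\Big)^2\ge0 .$$

For the second part, let $\mathbf c$ consist of one check of block $j$, and let $|S|\le2t$. The set $\partial\mathbf c$ is derivable, and $|S\triangle\partial\mathbf c|\le2t+K=D$. By (5), either both of $S$ and $S\triangle\partial\mathbf c$ are derivable or neither is. In both cases $\tilde E_0[z_S]=\tilde E_0[z_S\,b(\mathbf c)z_{\partial\mathbf c}]$.

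Averaging over the checks shows that $\tilde E_0[P]=\tilde E_0[PA_j]$ whenever $\deg P\le2t$, where $A_j$ is the indicator (4) of block $j$. If $P$ is as in the second part, then $PA_j$ vanishes on all of $\{\pm1\}^d$. Its multilinear reduction is zero, so $\tilde E_0[P]=0$. $\square$

### 4.4 Rounding the blocks

A *rule* $R$ consists of points $z^1,\dots,z^q\in\mathbb R^d$, thresholds $\tau_1,\dots,\tau_q$, and a table $\phi:\{\pm1\}^q\to[-1,1]$. Applied to a block, it gives each vertex $a$ of $B$ the number
$$x_a=\phi\big(\mathrm{sign}(F_a(z^1)-\tau_1),\dots,\mathrm{sign}(F_a(z^q)-\tau_q)\big).$$
Let $f_R\in[0,1]$ be the average of $(1-x_ax_{a'})/2$ over the edges $aa'$ of $B$. It is a function of the block.

We use two known theorems.

*The multivariate Berry–Esseen theorem* (Bentkus [6]). Let $X_w$ be finitely many independent random vectors in $\mathbb R^k$ with mean zero, whose sum has an invertible covariance matrix $\Sigma$. For every convex Borel set, the probabilities that it contains $\sum_wX_w$, and that it contains a centered Gaussian vector of covariance $\Sigma$, differ by at most $O(k^{1/4})\sum_wE\|\Sigma^{-1/2}X_w\|^3$.

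*Borell's theorem* ([8]; see [20] for the functional form). Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^q$ whose cross covariance is $\rho$ times the identity, where $0\le\rho\le1$. If $\Psi:\mathbb R^q\to[-1,1]$ is measurable and $E[\Psi(Z)]=0$, then $E[\Psi(Z)\Psi(Z')]\le1-\frac2\pi\arccos\rho$.

As in [16], Borell's theorem gives a bound for negative correlation. Split a measurable $\Phi:\mathbb R^q\to[-1,1]$ into its even part $\Phi_0$ and its odd part $\Phi_1$. Then
$$E[\Phi(Z)\Phi(-Z')]=E[\Phi_0(Z)\Phi_0(Z')]-E[\Phi_1(Z)\Phi_1(Z')].$$
The first term on the right is nonnegative, by the Hermite expansion. Borell's theorem applies to the second. Hence
$$E\,\frac{1-\Phi(Z)\Phi(-Z')}2\le\kappa. \tag{6}$$

The next lemma makes no assumption on the sizes of the coordinates of $z^1,\dots,z^q$. It relies on the fact that random signs followed by a Hadamard transform spread out every vector, as in the work of Ailon and Chazelle [1].

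**Lemma 10** *For every fixed rule $R$ and a random block, $E[f_R]\le\kappa+\eta$.*

**Proof:** Condition on the variables chosen by the block. Since $K\ge q$, there is a $K\times q$ matrix $U$ with orthonormal columns whose span contains the $q$ vectors $(z^k(i))_{i\in I}$. Denote its rows by $U_i\in\mathbb R^q$. Then $z^k(i)=\zeta^k\cdot U_i$ for suitable $\zeta^k\in\mathbb R^q$. Define
$$g_w=\frac1{\sqrt K}\sum_i(-1)^{w\cdot i}b_iU_i,\qquad W_a=\sum_w\sigma_w(a)g_w .$$
We have $F_a(z^k)=\zeta^k\cdot W_a/\sqrt K$. Thus $x_a=\Phi(W_a)$, where $\Phi:\mathbb R^q\to[-1,1]$ is constant on each cell of a partition into at most $2^q$ convex sets.

For every choice of the signs, orthogonality of the characters gives
$$\sum_wg_wg_w^T=\sum_iU_iU_i^T=\mathrm{Id}.$$
Each coordinate of $g_w$ is a linear combination of independent signs with variance $1/K$, so its fourth moment is at most $3/K^2$. Hence $E_b\|g_w\|^4\le3q^2/K^2$, and
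$$E_b\sum_w\|g_w\|^3\le3q^{3/2}/\sqrt K. \tag{7}$$

Now condition on the signs as well, and fix an edge $aa'$. The vectors
$$X_w=(\sigma_w(a)g_w,\ \sigma_w(a')g_w)\in\mathbb R^{2q}$$
are independent. By Lemma 7 they have mean zero, and their sum $(W_a,W_{a'})$ has the same covariance $\Sigma$ as $(Z,-Z')$. The eigenvalues of $\Sigma$ are $1\pm\rho\ge1/4$, so $\|\Sigma^{-1/2}X_w\|\le2\sqrt2\,\|g_w\|$.

Apply the Berry–Esseen theorem to each of the at most $4^q$ products of two cells. With (6), this gives
$$E_\sigma\,\frac{1-x_ax_{a'}}2\le\kappa+O(4^qq^{1/4})\sum_w\|g_w\|^3 .$$
Average over the signs, the edges and the choice of variables. By (7), $E[f_R]\le\kappa+c_08^q/\sqrt K$ for an absolute constant $c_0\ge1$. By the choice of $K$, the last term is at most $\eta$. $\square$

**Lemma 11** *With probability at least $1/2$, for all rules $R$ simultaneously, the average of $f_R$ over the $N$ blocks is at most $\kappa+3\eta$.*

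**Proof:** Rounding the entries of the table towards zero to multiples of $\eta$ changes $f_R$ by at most $\eta$. It therefore suffices to prove the bound $\kappa+2\eta$ for rounded tables. There are at most $(3/\eta)^{2^q}$ of them.

Any $N$ blocks define $Ns$ linear forms. Affine halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the Sauer–Shelah lemma, as $z$ and $\tau$ vary, the number of patterns $(\mathrm{sign}(F_{j,a}(z)-\tau))_{j,a}$ is at most
$$\big(3Ns/(d+1)\big)^{d+1}\le(3\Lambda s)^{2d}.$$
So on any $N$ blocks the functions $f_R$ have at most $H$ distinct restrictions, where
$$\ln H=2qd\ln(3\Lambda s)+2^q\ln(3/\eta)\le2^{q+1}d\ln(9\Lambda s/\eta).$$

Let $X$ be the supremum, over rules with rounded tables, of the average of $f_R$ minus $E[f_R]$. For a class of $[0,1]$-valued functions with at most $H$ restrictions to any $N$ points, symmetrization and the maximal inequality for a finite class give $E[X]\le2\sqrt{2\ln H/N}$ (see [9, Section 3]). Using $N=\Lambda d$, the inequality $\ln u\le\sqrt u$, and the choice of $\Lambda$, we get
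$$E[X]\le4\sqrt{\frac{2^q\ln(9\Lambda s/\eta)}\Lambda}\le\frac\eta2 .$$
The zero table shows that $X\ge0$. By Markov's inequality, $X\le\eta$ with probability at least $1/2$. Now apply Lemma 10. $\square$

From now on we fix $N$ blocks for which the conclusions of Lemmas 8 and 11 both hold.

### 4.5 Controlling all optimal solutions

Consider a relation $\sum_{k=1}^he_kx_{u_k}=0$, where $h$ is even, the $e_k$ are signs, and the vertices $u_k$ need not be distinct.

**Definition 2** *The* gadget *of this relation consists of a clique on new vertices $u_1',\dots,u_h'$, and of a path from $u_k$ to $u_k'$ for each $k$. The path is a single edge if $e_k=-1$, and has one new middle vertex if $e_k=1$. The* target *of the gadget is $h^2/4$ plus the number of path edges. Its* deficit *in an embedding is its target minus the contribution of its edges to the value.*

A gadget has at most $2h$ new vertices and at most $2h^2$ edges. It is well known that a clique forces its vectors to sum to zero. See [7] for other uses of this idea in prescribing the optimal face of the relaxation.

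**Lemma 12** *In every embedding, the deficit of the gadget is at least $\|\sum_ke_kv_{u_k}\|^2/(8h+4)$. If signs $x_{u_k}$ satisfy the relation, then giving $u_k'$ the sign $e_kx_{u_k}$, and each middle vertex the sign $-x_{u_k}$, cuts exactly the target number of edges.*

**Proof:** A path edge with vectors $v,v'$ contributes $1-\|v+v'\|^2/4$. The clique contributes $h^2/4-\|\sum_kv_{u_k'}\|^2/4$. So four times the deficit is the sum of the squared norms of at most $2h+1$ vectors. Telescoping along the paths shows that $\sum_ke_kv_{u_k}$ is a signed sum of these same vectors. The Cauchy–Schwarz inequality gives the first claim. In the second claim, all path edges are cut and the clique is split evenly. $\square$

We can now describe the graph $G$.

1. Take one vertex for each of the $d$ variables.
2. For each block $j$, take a copy of $B$ with vertices $(j,a)$. The edges of these copies are the *main edges*. Their number is $M=N|E(B)|$.
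3. For each $(j,a)$, add the gadget of the relation $Kx_{(j,a)}-KF_{j,a}(z)=0$. Here each variable stands for its vertex, and integer coefficients are written as repeated terms.
4. Order the variables. For every two consecutive variables $z,z'$, add the gadget of the trivial relation $z-z+z'-z'=0$.

In step 3, the coefficient of $z(i)$ in $KF_{j,a}$ is $b_i\sum_w(-1)^{w\cdot i}\sigma_w(a)$. This is an even integer of absolute value at most $K$. So $h$ is even and $h\le2K^2$. The coefficients are not all zero, because the Hadamard matrix is invertible. Hence every vertex is joined by a path to a variable, and step 4 makes $G$ connected.

There are at most $Ns+d\le2Ns$ gadgets. It follows that
$$t\le|V(G)|\le10K^2Ns\le t(2^q/\epsilon)^{O(1)}. \tag{8}$$
The gadgets have at most $16K^4Ns$ edges in total. Since $M\ge Ns\Delta/2$, this is at most $\eta M$.

Give each copy of $B$ the target $p|E(B)|$, and let $T$ be the sum of the targets of all copies and gadgets. By Lemmas 7 and 12, no copy or gadget can exceed its target. Therefore
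$$pM\le\mathrm{opt}\le\mathrm{sdp}_t\le\mathrm{sdp}_1\le T\le(p+\eta)M. \tag{9}$$

**Lemma 13** *$\mathrm{sdp}_t=\mathrm{sdp}_1=T$.*

**Proof:** Associate a linear form $L_u(z)$ with every vertex $u$. A variable gets itself, and $(j,a)$ gets $F_{j,a}$. In a gadget, $u_k'$ gets $e_kL_{u_k}$ and a middle vertex gets $-L_{u_k}$. Define
$$\tilde E[P(x)]=\tilde E_0\big[P\big((L_u(z))_u\big)\big].$$
The substitution does not increase degrees. So $\tilde E[1]=1$, and $\tilde E[P^2]\ge0$ whenever $\deg P\le t$.

Up to sign, each $L_u$ is a variable or a form $F_{j,a}$. By (3) there is a block on whose satisfying assignments $L_u^2=1$. Part 2 of Lemma 9 then gives $\tilde E[(x_u^2-1)Q]=0$. Thus $\tilde E$ is a solution of level $t$.

Consider copy $j$ of $B$, or a gadget of step 3 that belongs to block $j$. By (3) and Lemma 12, its contribution to $\mathrm{cut}((L_u(z))_u)$ equals its target whenever $z$ satisfies block $j$. For a gadget of step 4 this holds for all $z\in\{\pm1\}^d$. Applying part 2 of Lemma 9 to each piece gives $\tilde E[\mathrm{cut}(x)]=T$. Now use (9). $\square$

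### 4.6 Proofs of the main theorems

For an embedding of $G$, let $v'_{j,a}$ be the vector obtained by substituting the vectors of the variable vertices into the linear form $F_{j,a}$. For a vector $y$, let $z^y\in\mathbb R^d$ list the inner products of $y$ with the vectors of the variable vertices. Then
$$y\cdot v'_{j,a}=F_{j,a}(z^y). \tag{10}$$
Since $8h+4\le17K^2$, Lemma 12 gives
$$\|v_{(j,a)}-v'_{j,a}\|^2\le17\cdot\big(\text{deficit of the gadget of }(j,a)\big). \tag{11}$$

**Proof of Theorem 4:** The size of $G$ is bounded in (8). By Lemma 13, (9) and (2), we have $\mathrm{sdp}_t=\mathrm{sdp}_1$ and $\mathrm{opt}/\mathrm{sdp}_1\ge p/(p+\eta)\ge1-\epsilon$.

In an embedding of value $T$ all deficits are zero, so $v_{(j,a)}=v'_{j,a}$ by (11). By (10), a $q$-hyperplane rounding acts on the copies of $B$ as the rule with points $z^{y_1},\dots,z^{y_q}$. By Lemma 11, the main edges contribute at most $(\kappa+3\eta)M$ to $\mathrm{cut}(x)$. The other edges contribute at most $\eta M$. Using (2) and (9),
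$$\mathrm{cut}(x)\le(\kappa+4\eta)M\le(\alpha+6\eta)pM\le(\alpha+\epsilon)\mathrm{opt}.\qquad\square$$

**Proof of Theorem 1:** Take $q=1$. The size bound and properties 1 and 2 follow from Theorem 4, because $2/\epsilon\le\epsilon^{-2}$.

For property 3, put $\gamma=\eta^2/(36s)$. This is at least $\epsilon^C$ if the absolute constant $C$ is large enough. Consider an embedding of value at least $(1-\gamma)T$. The deficits of the gadgets sum to at most $\gamma T\le\gamma M\le\gamma Ns^2/2$. By (11) and the Cauchy–Schwarz inequality, the average of $\|v_{(j,a)}-v'_{j,a}\|$ over the $Ns$ pairs $(j,a)$ is at most $3\sqrt{\gamma s}=\eta/2$.

A random hyperplane separates a unit vector $v$ from a vector $v'$ with probability at most $\|v-v'\|$. Indeed, when this distance is below 1, the angle between them is at most $\arcsin\|v-v'\|$. Since $B$ is regular, replacing the vectors $v_{(j,a)}$ by $v'_{j,a}$ changes the status of at most $\eta M$ main edges in expectation.

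After this replacement, every hyperplane cuts at most $(\kappa+3\eta)M$ main edges, by (10) and Lemma 11. Adding the gadget edges,
$$\mathrm{exp}\le(\kappa+5\eta)M\le(\alpha+8\eta)pM\le(\alpha+\epsilon)\mathrm{opt}.\qquad\square$$

## 5 Conclusions

In the worst case, a random hyperplane at level 1 is asymptotically as good as the best hyperplane at any level $o(n)$. At level $\delta n$ the advantage of the best hyperplane is polynomial in $\delta$.

The bound also covers some roundings that do not produce hyperplane cuts.

**Corollary 14** *For every $0<\epsilon\le1/2$ there is $\delta>0$ for which there are arbitrarily large connected graphs with the following property. For every optimal solution of every level at most $\delta n$, every vector $y$, and every nondecreasing $f:\mathbb R\to[-1,1]$, the numbers $x_u=f(y\cdot v_u)$ satisfy $\mathrm{cut}(x)\le(\alpha+3\epsilon)\mathrm{opt}$.*

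**Proof:** Apply Theorem 4 with $q=\lceil2/\epsilon\rceil$. Round each $x_u$ down to the nearest number of the form $-1+2k/q$, with $k$ an integer. Since $f$ is monotone, the result is a $q$-hyperplane rounding with parallel hyperplanes. This changes $\mathrm{cut}(x)$ by at most $\epsilon|E|\le2\epsilon\cdot\mathrm{opt}$. $\square$

The corollary bounds the expected cut of every monotone $\mathrm{RPR}^2$ rounding [11], even with the best direction. This includes outward rotation [26] followed by a random hyperplane, which the theorem of [12] does not cover. By Lemma 5 it also includes conditioning or reweighting the solution and then rounding the vertices independently according to their means.

Our results concern rounding techniques, and give no bound on the integrality ratio of the hierarchy. Our graphs have $\mathrm{opt}\ge(1-\epsilon)\mathrm{sdp}_1$. Like those of [12], they fall into small components once a few edges are removed, so an algorithm that exploits this finds a nearly maximum cut.

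We end with three questions.

- What is the correct exponent in Corollary 3?
- Does Theorem 1 hold for graphs whose edge expansion is bounded below independently of $\epsilon$?
- Does Theorem 1 hold when hyperplanes are replaced by quadratic surfaces? Our counting argument would then need a number of blocks quadratic in $d$, which is more than the proof of Lemma 8 allows.

## 6 Appendix – proofs for the construction

### 6.1 The basic graph

As in [2], the graph is a Cayley graph over $\mathbb F_2$, and characters provide its maximum cuts. We tune the correlation across its edges by a recursion. Each step multiplies the size by a constant and reduces the error by a constant factor.

Let $A$ be a finite vector space over $\mathbb F_2$, let $\omega\in A$, and let $\Gamma$ be a nonempty multiset of elements of $A$. Call a character $\chi:A\to\{\pm1\}$ *odd* if $\chi(\omega)=-1$, and *even* otherwise. Let $\lambda(\chi)$ be the average of $\chi$ over $\Gamma$.

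**Definition 3** *A* system of value $\rho\in[0,1)$ *consists of $A,\omega,\Gamma$ as above and a distribution $\mu$ on odd characters, such that:*

- *(S1) $|\lambda(\chi)|\le\rho$ for every odd $\chi$;*
- *(S2) $\lambda(\chi)\ge-1/3$ for every $\chi$;*
- *(S3) $E_{\chi\sim\mu}[\chi(g)]=\rho$ for every $g\in\Gamma$.*

By (S1) and (S3), $\lambda(\chi)=\rho$ on the support of $\mu$. In particular, $\rho|\Gamma|$ is an integer.

We need two fixed systems. Let $A=\mathbb F_2^k$, let $\omega$ be the all-ones vector, let $\Gamma$ consist of the vectors of weight two, and let $\mu$ be uniform on the $k$ coordinate characters. A character that involves $l$ coordinates is odd exactly when $l$ is odd, and it has
$$\lambda=\frac{(k-2l)^2-k}{k(k-1)} .$$
Condition (S3) holds with $\rho=1-4/k$.

- For $k=4$, all odd characters have $\lambda=0$. This is a system $(A_0,\omega_0,\Gamma_0,\mu_0)$ of value $0$, with $|\Gamma_0|=6$.
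- For $k=12$, odd characters have $\lambda\in\{2/3,\,2/11,\,-2/33\}$. This is a system $(A_1,\omega_1,\Gamma_1,\mu_1)$ of value $2/3$, with $|\Gamma_1|=66$.

**Lemma 15** *From a system of value $\rho$ one can construct systems of values $2\rho/3$ and $1/(2-\rho)$. In both cases $|A|$ grows by a factor of at most $2^{11}$, and $|\Gamma|$ by a factor of at most $66$.*

**Proof:** For the first system, let $A'$ be the quotient of $A\times A_1$ by the span of $(\omega,\omega_1)$. Let $\omega'$ be the image of $(\omega,0)$, and let $\Gamma'$ be the image of $\Gamma\times\Gamma_1$ as a multiset. The characters of $A'$ are the pairs $(\chi,\chi_1)$ of equal parity. Such a pair is odd when both of its members are odd, and
$$\lambda'(\chi,\chi_1)=\lambda(\chi)\lambda_1(\chi_1).$$
This gives (S1). It also gives (S2), since the interval $[-1/3,1]$ is closed under multiplication. The distribution $\mu\times\mu_1$ satisfies (S3).

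For the second system put $\rho'=1/(2-\rho)$, so that
$$\rho'\rho+(1-\rho')=\rho'. \tag{12}$$
Let $A'=A\times A_0$ and $\omega'=(\omega,\omega_0)$. Let $\Gamma'$ contain six copies of $(g,0)$ for each $g\in\Gamma$, and $(1-\rho)|\Gamma|$ copies of $(0,g_0)$ for each $g_0\in\Gamma_0$. Then $|\Gamma'|=6(2-\rho)|\Gamma|$, and
$$\lambda'(\chi,\chi_0)=\rho'\lambda(\chi)+(1-\rho')\lambda_0(\chi_0).$$
This gives (S2).

The pair $(\chi,\chi_0)$ is odd when exactly one of its members is odd. If $\chi$ is odd, then $|\lambda'|\le\rho'$ by (12). If $\chi_0$ is odd, then $\lambda_0(\chi_0)=0$, and again $|\lambda'|\le\rho'$. This is (S1).

Finally, let $\mu'$ choose $(\chi,1)$ with $\chi\sim\mu$ with probability $\rho'$, and $(1,\chi_0)$ with $\chi_0\sim\mu_0$ otherwise. The expectation at $(g,0)$ is $\rho'$ by (12). The expectation at $(0,g_0)$ is $\rho'\cdot1+(1-\rho')\cdot0=\rho'$. This is (S3). $\square$

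**Lemma 16** *For every $\tau\in[0,3/4]$ and every integer $j\ge0$ there is a system whose value lies in $[\tau-(2/3)^j,\tau]$, with $|A|\le2^{11j+4}$ and $|\Gamma|\le66^{j+1}$.*

**Proof:** For $j=0$, use the system of value 0. For $j\ge1$ we use induction. If $\tau\le1/2$, approximate $3\tau/2$ and apply the first construction of Lemma 15. If $\tau>1/2$, approximate $2-1/\tau\in[0,2/3]$ and apply the second. On $[0,2/3]$ the map $\rho\mapsto1/(2-\rho)$ is increasing, with derivative at most $9/16$. So in both cases the error shrinks by a factor of at most $2/3$ and keeps its sign. $\square$

**Proof of Lemma 7:** Apply Lemma 16 with $\tau=\rho_0$ and $j=\lceil\log_{3/2}(1/\eta)\rceil$. We get a system of value $\rho\in[\rho_0-\eta,\rho_0]$ with $|A|,|\Gamma|\le\eta^{-O(1)}$. Note that $\rho>1/2$.

Let $R$ be the least multiple of $|\Gamma|$ that is at least $\max(\Delta,|A|,200)$. Let $g_1,\dots,g_R$ list the multiset $\Gamma$ exactly $R/|\Gamma|$ times. Choose $l$ with $2R^2\le2^l<4R^2$, and choose $h_1,\dots,h_R\in\mathbb F_2^l$ independently and uniformly. Let $B$ be the Cayley graph of $A\times\mathbb F_2^l$ with generators $(g_k+\omega,h_k)$. It has at most $4R^3\le(\Delta/\eta)^{O(1)}$ vertices.

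With probability at least $1-R^2/2^l\ge1/2$, the $h_k$ are distinct and nonzero. In that case $B$ is simple and $R$-regular.

The eigenvalues of the normalized adjacency matrix are the averages of the characters $(\chi,\psi)$ over the generators.

- If $\psi$ is trivial, the eigenvalue is $\chi(\omega)\lambda(\chi)$. This is at least $-\rho$, by (S1) and (S2).
- If $\psi$ is nontrivial, the eigenvalue is an average of $R$ independent uniform signs. By Hoeffding's inequality, it is below $-1/2$ with probability at most $e^{-R/8}$.

Since $4R^3e^{-R/8}<1/2$ for $R\ge200$, we can fix the $h_k$ so that $B$ is simple and all its eigenvalues are at least $-\rho$. Applying this bound to each coordinate of an embedding gives $\sum_{aa'\in E(B)}v_a\cdot v_{a'}\ge-\rho|E(B)|$. Hence $\mathrm{sdp}_1(B)\le p|E(B)|$.

To sample from $\nu$, choose $\chi\sim\mu$ and an independent uniform sign, and give the vertex $(g,h)$ this sign times $\chi(g)$. Every vertex has mean zero. By (S3), every edge has correlation $E_\mu[\chi(g_k+\omega)]=-\rho$. So the expected size of the cut is $p|E(B)|$. No cut is larger than $\mathrm{sdp}_1(B)$. Therefore every cut in the support has size $p|E(B)|$, and this number equals $\mathrm{sdp}_1(B)$. $\square$

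### 6.2 Expansion of the blocks

**Proof of Lemma 8:** Fix a set $J$ of $k$ blocks, where $1\le k\le2D$, and reveal their $Kk$ variables one at a time. Call a step a *repeat* if its variable has appeared before. Given the earlier steps, a step is a repeat with probability at most $k/m$.

Suppose that $J$ has at most $3k/2$ repeats, and let $\mathbf c$ be a derivation whose nonempty checks are exactly those of the blocks in $J$. These checks contain at least $4k$ occurrences of variables. A variable that appears $l\ge2$ times in the blocks of $J$ accounts for $l-1$ repeats, and for at most $l\le2(l-1)$ of these occurrences. So at least $4k-3k=k$ occurrences belong to variables that appear only once. Hence $|\partial\mathbf c|\ge k$.

Put $k'=\lceil3k/2\rceil$. The probability that $J$ has at least $k'$ repeats is at most
$$\binom{Kk}{k'}\Big(\frac km\Big)^{k'}\le\Big(\frac{2Kk}m\Big)^{k'}\le\Big(\frac{2Kk}m\Big)^{3k/2},$$
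where the last step uses $2Kk\le m$. The number of sets $J$ of size $k$ is at most $(3N/k)^k=(3\Lambda Km/k)^k$. The product of these two bounds is
$$\Big(\frac{72\Lambda^2K^5k}m\Big)^{k/2}\le5^{-k},$$
because $k\le2D$ and $m=3600\Lambda^2K^5D$. The sum over $k\ge1$ is at most $1/4$. $\square$
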